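# Are Empirical Moments Enough for Offline Decision Making? Minimax Rates in Data-Starved Bandits via a Rényi Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can an agent decide from $n$ samples of each of $d$ arms when the shapes of the reward distributions are unknown? Zhang, Zhai and Zanette (2024) compete with a trust region of stochastic policies at the rate $\sqrt{\kappa/n}$, where $e^\kappa-1$ is the $\chi^2$-radius of the region. We determine how far this guarantee can be improved, for all $n$, $d$ and $\log2\le\kappa\le\log d$.

For every closed, convex and uniformly integrable class of reward laws, the minimax suboptimality equals a modulus of continuity up to universal constants. The modulus is the largest gap in mean between two laws at Rényi divergence $\kappa/n$, and *the order of the divergence is* $1+(\log d)/\kappa$. One algorithm attains it for all radii at once and certifies its own value.

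For bounded rewards, we also find the best rate among algorithms that see only the first $m$ empirical moments of each arm. It is $(\kappa/n)^{m/(m+1)}+\kappa/\sqrt{n\log d}$. The known guarantee is therefore optimal for empirical means, and no fixed number of moments attains the minimax rate.

## 1 Introduction

Many offline datasets cover a large number of actions and contain little data on each. Zhang, Zhai and Zanette (2024) call such problems *data-starved*. Their algorithm, TRUST, optimizes over a trust region of stochastic policies around the behavior policy. Its suboptimality is bounded by the localized Gaussian complexity of the region, and it reports a lower bound on the value of its output.

The theory of TRUST assumes Gaussian noise. Its motivating example has a further feature: good and bad arms have noise of *different shapes*, uniform and Gaussian respectively. This difference is what makes the empirically best arm a bad one. We study the limits of offline decision making when the noise may vary in this way. Each arm has its own unknown law from a class $\mathcal P$.

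Our first result determines the minimax suboptimality against the trust region for every convex class, under a mild regularity condition (Theorem 5.1). The rates differ from those of mean estimation. Under a $p$-th moment bound, the estimation error never decays faster than $n^{-1/2}$. With sufficiently many arms, the decision error is of order $(\kappa/n)^{1-1/p}$ for *every* $p>1$. In that regime a heavy right tail costs nothing, while a heavy left tail determines the rate (Corollary 5.2).

Our second result locates the limit of existing methods (Theorem 5.3). Take bounded rewards, a constant $\kappa$, and $\log d\ge n$. The best rate is $n^{-1/2}$ for algorithms based on empirical means, such as TRUST and the lower confidence bound (LCB) algorithm. It is $n^{-2/3}$ if empirical variances are also available, and $n^{-3/4}$ with third moments. With the full sample it is $n^{-1}$.

The proofs rest on three ideas.

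- We weight each arm by a *product of scores* of its samples. The expected weight depends on the reward law only through the mean score.
- We choose the score by *convex duality*. The dual problem produces a pair of laws that is hard for every algorithm.
- For moment-based algorithms, we *rearrange the sample* while preserving $m$ moments. The rearranged sample is nearly as likely under a bad arm as the original is under a good one.

## 2 Additional related work

Minimax theory for offline bandits has mostly used the best arm as the comparator (Rashidinejad et al., 2021; Xiao et al., 2021). Under Gaussian noise, Gaussian width is the minimax rate when the learner must stay inside the comparator set (Yang and Yuan, 2026, Proposition 2.1). Our learner, like TRUST, may leave that set.

The closest bandit result is due to Di et al. (2026). They characterize convex classes of *mean vectors* under unit Gaussian noise, up to doubly logarithmic factors. Their Proposition 5.4 treats $k$ exactly optimal arms among $d$, and gives the rate $\log(d/k)/\sqrt{n\log d}$ with $n\gtrsim\log d$ samples per arm. The term $\kappa/\sqrt{n\log d}$ in our rates is the same phenomenon. Our characterization concerns classes of *reward laws*, and it supplies the additional terms that arise when the noise is unknown. For Bernoulli arms, the scales $1/n$ and $1/\sqrt{n\log d}$ also appear in estimating the distribution of the arm means (Tian et al., 2017; Vinayak et al., 2019).

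Moduli of continuity characterize the estimation of linear functionals over convex classes (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Our duality argument follows the plan of Polyanskiy and Wu, with entropy in place of variance. Those works obtain Hellinger or $\chi^2$ moduli, whereas here the order of the divergence grows with the number of arms.

Product weights appear in online learning (Cesa-Bianchi et al., 2007), Bernoulli races (Dughmi et al., 2017), and confidence bounds (Jang et al., 2023; Waudby-Smith and Ramdas, 2024; Sakhi et al., 2024). Capped weights appear in Warmuth and Kuzmin (2008). Our entropy condition is modeled on the sample-size criterion for importance sampling of Chatterjee and Diaconis (2018). Honda and Takemura (2012) study online bandits based on finitely many empirical moments. There, the number of moments affects the constant in a logarithmic regret bound.

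## 3 Data-Starved Bandits with Unknown Reward Laws

**Notation.** We write $L=\log d$, and $r(P)$ for the mean of a law $P$. The relations $\lesssim$ and $\simeq$ hide universal constants unless stated otherwise. For $\alpha>1$, the Rényi divergence is
$$D_\alpha(P\|Q)=\tfrac1{\alpha-1}\log\mathbb E_P\big[(dP/dQ)^{\alpha-1}\big],$$
and it is infinite unless $P\ll Q$. For $w\ge0$, let
$$\operatorname{Ent}_P(w)=\mathbb E_P[w\log w]-\mathbb E_Pw\,\log\mathbb E_Pw=\inf_{c>0}\mathbb E_P\big[w\log(w/c)-w+c\big].\tag{1}$$
This functional is nonnegative and concave in $P$. It is convex and positively homogeneous in $w$. In particular, adding a positive constant to $w$ does not increase it.

### 3.1 Multi-armed bandits

There are $d\ge2$ arms. Arm $i$ has an unknown law $P_i\in\mathcal P$ with mean $r_i$. The data are independent rewards $Y_{ij}\sim P_i$ for $j=1,\dots,n$, where $n\ge1$. A policy is a probability vector $\pi$ with value $V^\pi=\sum_i\pi_ir_i$. An algorithm is a possibly randomized map from the data to a policy $\widehat\pi$.

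**Assumption 3.1.** The class $\mathcal P$ is a convex, weakly closed and uniformly integrable set of laws on $\mathbb R$. Its means are not all equal.

Under this assumption $\mathcal P$ is weakly compact and $r(\cdot)$ is continuous on it. The assumption covers the usual classes defined by a range, a moment bound or an exponential moment bound. It excludes the Gaussian location family with known variance, which is not convex.

### 3.2 Trust regions

With equal counts and a common noise level $\sigma$, the reference policy of TRUST is uniform. Its trust region of radius $\varepsilon$ consists of the policies
$$\Pi_\kappa=\{\pi:\ d\|\pi\|_2^2\le e^\kappa\},\qquad e^\kappa=1+nd\varepsilon^2/\sigma^2 .$$
We consider $\log2\le\kappa\le L$. The smallest of these regions contains the uniform policy on any half of the arms, as in the example of Zhang et al. (2024). The largest contains all policies. With $\mathrm{KL}(\pi)=\sum_i\pi_i\log(d\pi_i)$, we have
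$$\{\pi:d\|\pi\|_\infty\le e^\kappa\}\subset\Pi_\kappa\subset\{\pi:\mathrm{KL}(\pi)\le\kappa\}.$$
Our lower bounds use only the first set, and our upper bounds hold for the last. All results therefore apply to each of the three.

Theorem 5.1 of Zhang et al. (2024), combined with their estimate of the Gaussian width, bounds the suboptimality of TRUST against $\Pi_\kappa$ by $O(\sigma\sqrt{\kappa/n})$ plus a confidence term. We compare this with the minimax suboptimality
$$\mathfrak R(\kappa)=\inf_{\widehat\pi}\ \sup_{P_1,\dots,P_d\in\mathcal P}\Big[\max_{\pi\in\Pi_\kappa}V^\pi-\mathbb EV^{\widehat\pi}\Big].$$

### 3.3 Why should products help?

The following calculation is only motivation. Suppose the rewards lie in $[-1,1]$, and arm $i$ receives the weight $\exp(\lambda\sum_jY_{ij})$. The logarithm of its expected weight is
$$n\big(\lambda r_i+\lambda^2\operatorname{Var}(P_i)/2+\cdots\big).$$
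A large variance can thus imitate a gain of order $\lambda$ in the mean. Resolving a gap $\Delta$ requires both $\lambda\lesssim\Delta$ and $n\lambda\Delta\gtrsim\kappa$, which leads to $\Delta\gtrsim\sqrt{\kappa/n}$.

The weight $\prod_j(1+\lambda Y_{ij})$ has expectation $(1+\lambda r_i)^n$, whatever the shape of $P_i$. We may then increase $\lambda$ as long as the factors stay positive and there are enough arms to average out the fluctuations of the weights.

## 4 Capped Product Weights

### 4.1 Scores

For a general class, we replace $1+\lambda y$ by a function adapted to $\mathcal P$.

**Definition 4.1 (Score).** An $(A,B)$-score is a positive measurable function $u$, together with a number $b$, such that every $P\in\mathcal P$ satisfies:

- **(S1)** $\mathbb E_Pu\le A$, and $u\ge\frac12\mathbb E_Pu$ holds $P$-almost surely;
- **(S2)** $0\le r(P)-b-\mathbb E_Pu\le B$;
- **(S3)** $\operatorname{Ent}_P(u)\le\frac{L}{8n}\,\mathbb E_Pu$.

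The best available scores are described by the following quantity.

**Definition 4.2 (Rényi modulus).** For $0<\kappa\le L$, let
$$\Omega(\kappa)=\sup\Big\{r(P)-r(Q):\ P,Q\in\mathcal P,\ \ D_{1+L/\kappa}(P\|Q)\le\frac\kappa n\Big\}.$$

We call such a pair $(P,Q)$ *$\kappa$-feasible*. Equivalently, $P\ll Q$ and
$$\mathbb E_P\big[(dP/dQ)^{L/\kappa}\big]\le e^{L/n}.\tag{2}$$
Any pair with $Q\ge e^{-\kappa/n}P$ is feasible. Hence $0<\Omega(\kappa)<\infty$ under Assumption 3.1.

**Lemma 4.3 (Duality).** Under Assumption 3.1, for every $0<\kappa\le L$ there is an $(A,B)$-score with $A=96n\,\Omega(\kappa)/\kappa$ and $B=3\,\Omega(\kappa)$.

The proof is in Appendix A. In general the score comes from an infinite-dimensional convex program. Appendices C and D give explicit scores for our examples.

### 4.2 Policy and certificate

Fix a score, an integer $1\le g\le\sqrt d$, and $s>0$. Let $W_i=\prod_{j=1}^nu(Y_{ij})$, and let $\tau$ be the unique solution of $\sum_i\min\{1,W_i/\tau\}=g$. Define
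$$\widehat\pi_i=\frac1g\min\Big\{1,\frac{W_i}\tau\Big\},\qquad\widehat\ell=b+\Big(e^{-1-s/g}\,\frac{g\tau}d\Big)^{1/n}.\tag{3}$$
The number $\widehat\ell$ serves as a lower confidence bound on $V^{\widehat\pi}$. For $g=1$ the policy is $\widehat\pi_i\propto W_i$. A larger $g$ spreads the policy over at least $g$ arms and reduces the cost of high confidence.

**Proposition 4.4.** Label the arms so that $r_1\ge\dots\ge r_d$, and fix $k$ with $2g-1\le k\le d$. For any $(A,B)$-score, each of the following holds with probability at least $1-e^{-s}$:

1. $V^{\widehat\pi}\ge\widehat\ell$;
2. $\widehat\ell\ge r_k-B-\frac An\big(33+10s/g+8\log(d/k)\big)$.

The proof is in Appendix B. As in TRUST, we choose the radius by comparing lower bounds.

> **Algorithm 1 (Capped product weights)**
>
> **Input:** the data, the class $\mathcal P$, and a failure probability $\delta\in(0,1)$.
>
> 1. Set $s=\log(3d/\delta)$ and $\mathcal K=\{2^j\log2:j=0,1,\dots\}\cap(0,L]$.
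> 2. For each $\kappa\in\mathcal K$, take the score of Lemma 4.3.
> 3. For each such score and each $g\in\{1,\lfloor\sqrt d\rfloor\}$, compute the pair (3).
> 4. Return the pair $(\widehat\pi,\widehat\ell)$ with the largest $\widehat\ell$.

## 5 Theoretical guarantees

### 5.1 Class-dependent analysis

**Theorem 5.1 (Main theorem).** There is a universal constant $C$ such that the following hold for every class satisfying Assumption 3.1, every $d\ge2$ and every $n\ge1$.

1. *(Lower bound)* For $\log2\le\kappa\le L$, we have $\mathfrak R(\kappa)\ge\Omega(\kappa)/840$.
2. *(Upper bound)* For $\log2\le\kappa\le L$, we have $\mathfrak R(\kappa)\le C\,\Omega(\kappa)$.
3. *(Adaptation and certificate)* With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all policies $\pi$ simultaneously,
$$V^{\widehat\pi}\ \ge\ \widehat\ell\ \ge\ V^\pi-C\Big(1+\frac{\log(1/\delta)}{\log d}\Big)\,\Omega\big(\max\{\mathrm{KL}(\pi),\log2\}\big).$$

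At $\kappa=L$ the comparator is the best arm and the Rényi order is $2$. The modulus is then a $\chi^2$ modulus, as in mean estimation. For fixed $\kappa$ and growing $d$, the order tends to infinity. The constraint $D_\infty(P\|Q)\le\kappa/n$ says that $Q$ is obtained from $P$ by contaminating a fraction $1-e^{-\kappa/n}$ of its mass. The modulus thus interpolates between sampling error and sensitivity to contamination. The third claim shows that adapting to the radius and certifying the value at confidence $1-1/d$ cost only a constant factor.

**Corollary 5.2 (Explicit rates).** Let $\log2\le\kappa\le\min\{n,L\}$. The following rates are exact up to constants, which depend only on $p$.

| Class $\mathcal P$ | $\mathfrak R(\kappa)$ |
|---|---|
| (a) $\lvert Y\rvert\le1$ | $\dfrac\kappa n+\dfrac\kappa{\sqrt{nL}}$ |
| (b) $\mathbb Ee^{Y^2}\le2$ | $\dfrac\kappa n\sqrt{\log\dfrac{en}\kappa}+\dfrac\kappa{\sqrt{nL}}$ |
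| (c) $\mathbb E\lvert Y\rvert^p\le1$, with $p>1$ | $\Big(\dfrac\kappa n\Big)^{1-1/p}+\dfrac\kappa{\sqrt{nL}}$ |
| (d) $Y\ge0$ and $\mathbb EY^p\le1$, with $1<p\le2$ | $\dfrac\kappa n+\dfrac\kappa L\Big(\dfrac Ln\Big)^{1-1/p}$ |

The proof is in Appendix C. When $n\le L$, the first term dominates in every row. Rows (c) and (d) then display the different roles of the two tails.

We next restrict the algorithm. An *$m$-moment algorithm* depends on the data only through the numbers $\frac1n\sum_jY_{ij}^l$ for $i\le d$ and $l\le m$. It may combine these across arms in any way. With a fixed noise level, TRUST and LCB are $1$-moment algorithms. With empirical variances, they are $2$-moment algorithms. Let $\mathfrak R_m(\kappa)$ be the minimax suboptimality among $m$-moment algorithms.

**Theorem 5.3 (Moment hierarchy).** Let $\mathcal P$ be the class of all laws on $[-1,1]$. For every $m\ge1$ and $\log2\le\kappa\le\min\{n,L\}$,
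$$\mathfrak R_m(\kappa)\ \simeq\ \Big(\frac\kappa n\Big)^{\frac m{m+1}}+\frac\kappa{\sqrt{nL}},$$
with constants depending only on $m$.

For $m=1$ the rate is $\sqrt{\kappa/n}$, however many arms there are. When the noise shape is unknown, no change to the penalty, radius or reference policy of TRUST improves its rate while the algorithm uses only empirical means. By row (a), the unrestricted optimum is smaller by a factor of order $\sqrt{\min\{n,\log d\}/\kappa}$.

### 5.2 Proof of Theorem 5.1

We begin with a scaling property of the modulus.

**Lemma 5.4.** The function $\Omega$ is nondecreasing, and $\Omega(\theta\kappa)\ge\theta\,\Omega(\kappa)$ for $0<\theta\le1$.

*Proof.* The first claim holds because $D_\alpha$ is nondecreasing in $\alpha$. For the second, let $(P,Q)$ be $\kappa$-feasible, with $f=dP/dQ$. Put $Q_\theta=(1-\theta)P+\theta Q$. The AM–GM inequality gives
$$\frac{dP}{dQ_\theta}=\frac f{(1-\theta)f+\theta}\le f^\theta .$$
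By (2), the pair $(P,Q_\theta)$ is $\theta\kappa$-feasible. Its gap in mean is $\theta(r(P)-r(Q))$. ∎

Both of our lower bounds use the next lemma.

**Lemma 5.5 (Planting good arms).** Let $\nu_+$ and $\nu_-$ be priors on $\mathcal P$, supported on laws with means $a+\Delta$ and $a$ respectively, where $\Delta\ge0$. Suppose an algorithm sees each arm only through a fixed statistic of its $n$ samples. Let $\mathsf M_\pm$ be the law of this statistic under $\nu_\pm$. Assume that
$$\mathsf M_+\le K\mathsf M_-+\xi,$$
where $K\ge1$ and $\xi$ is a nonnegative measure of total mass at most $\beta$. For $\log2\le\kappa\le L$, the worst-case expected suboptimality against $\Pi_\kappa$ is at least

1. $\Delta\big(1-e^{-1}-e^{-\kappa}(K+d\beta)\big)$;
2. $\Delta/(16K^2)$, if $\beta=0$.

*Proof.* Declare each arm good with probability $p$, independently. Draw the laws of good arms from $\nu_+$ and those of bad arms from $\nu_-$. It suffices to bound the average suboptimality under this prior.

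The statistic $S_i$ of arm $i$ has law $\mathsf M=p\mathsf M_++(1-p)\mathsf M_-$. Let $\phi_i(t)\in[0,1]$ be the expectation of $\widehat\pi_i$ when $S_i$ is set to $t$. By independence, this does not depend on whether arm $i$ is good. Moreover, $\sum_i\int\phi_i\,d\mathsf M=1$.

For the first claim, take $p=e^{-\kappa}$. Since $\mathsf M_+\le K\mathsf M+\xi$, the algorithm's expected mass on good arms is
$$p\sum_i\int\phi_i\,d\mathsf M_+\le p(K+d\beta).$$
Let $G$ be the number of good arms, and let $k=de^{-\kappa}\in[1,d]$. Some policy with $\|\pi\|_\infty\le1/k$ puts mass $\min\{1,G/k\}$ on the good arms. This is at least $1-(1-1/k)^G$, whose expectation is $1-(1-1/d)^d\ge1-e^{-1}$.

For the second claim, take $1-p=q=1/(8K)$. Since $\mathsf M\le K\mathsf M_-$, the algorithm's expected mass on bad arms is at least $q/K$. The comparator can avoid the bad arms unless there are at least $j=\lfloor d/2\rfloor+1$ of them. By Markov's inequality applied to the number of pairs of bad arms, this has probability at most
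$$\frac{d(d-1)q^2}{j(j-1)}\le4q^2 .$$
The suboptimality is therefore at least $\Delta(q/K-4q^2)=\Delta/(16K^2)$. ∎

**The lower bound.** Let $(P,Q)$ be $(\kappa/56)$-feasible with $r(P)\ge r(Q)$, and put $\Lambda=dP^{\otimes n}/dQ^{\otimes n}$. By (2), $\mathbb E_{P^{\otimes n}}\Lambda^{56L/\kappa}\le d$. Markov's inequality gives
$$P^{\otimes n}(\Lambda>e^{\kappa/8})\le d^{-6}.$$
Apply Lemma 5.5(1) to the full sample, with point priors at $P$ and $Q$, $K=e^{\kappa/8}$ and $\beta=d^{-6}$. We have
$$1-e^{-1}-e^{-\kappa}(K+d\beta)\ \ge\ 1-e^{-1}-2^{-7/8}-2^{-6}\ >\ \tfrac1{15}.$$
Taking the supremum over pairs and using Lemma 5.4 gives $\mathfrak R(\kappa)\ge\Omega(\kappa/56)/15\ge\Omega(\kappa)/840$.

**The upper bound.** Label the arms in decreasing order of their means. For every policy $\pi$, the Donsker–Varadhan inequality gives
$$\sum_k\pi_k\log\frac dk\ \le\ 2\,\mathrm{KL}(\pi)+2\log\Big(\frac1d\sum_k\sqrt{d/k}\Big)\ \le\ 2\,\mathrm{KL}(\pi)+2\log2.\tag{4}$$
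Use (3) with $g=1$, so that the policy does not depend on $s$. Both parts of Proposition 4.4 hold together with probability at least $1-2e^{-s}$. Integrating over $s$ gives, for every $k$,
$$r_k-\mathbb EV^{\widehat\pi}\le B+\frac An\Big(53+8\log\frac dk\Big).$$
Now average over $k\sim\pi$ and apply (4). For any $(A,B)$-score and any $\kappa\ge\log2$, the policy $\widehat\pi_i\propto W_i$ satisfies
$$\max_{\mathrm{KL}(\pi)\le\kappa}V^\pi-\mathbb EV^{\widehat\pi}\ \le\ B+110\,\frac{A\kappa}n.\tag{5}$$
Lemma 4.3 now proves the second claim.

**Adaptation and certificate.** Put $\rho=1+s/L$, so that $\rho\le4(1+\log(1/\delta)/L)$. Fix $\kappa\in\mathcal K$, with score parameters $(A,B)$. Let $k$ maximize
$$r_k-33\rho\,\frac An\log\frac{ed}k .$$
This index does not depend on the data.

If $k\ge2\lfloor\sqrt d\rfloor-1$, take $g=\lfloor\sqrt d\rfloor$, which is at least $L/2$. Otherwise take $g=1$, and note that $\log(ed/k)\ge L/2$. In both cases $k\ge2g-1$ and $s/g\le2(s/L)\log(ed/k)$. Consequently,
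$$33+10s/g+8\log(d/k)\le33\rho\log(ed/k).$$
Apply Proposition 4.4(2), bound the maximum over $k$ from below by its average under $\pi$, and use (4). With probability at least $1-e^{-s}$, the certificate of this candidate is at least
$$V^\pi-3\,\Omega(\kappa)-33\cdot96\,\rho\,\frac{\Omega(\kappa)}\kappa\big(3+2\,\mathrm{KL}(\pi)\big)\qquad\text{for all }\pi.\tag{6}$$

We have $|\mathcal K|\le d$. By a union bound, with probability at least $1-3de^{-s}=1-\delta$, all certificates are valid and (6) holds for every $\kappa\in\mathcal K$. Given $\pi$, choose $\kappa\in\mathcal K$ with $\kappa\le\max\{\mathrm{KL}(\pi),\log2\}\le2\kappa$. The algorithm returns the largest certificate, so the third claim follows from (6) and the monotonicity of $\Omega$. ∎

### 5.3 Proof of Theorem 5.3

The upper bound follows from (5) with an explicit score, which is given in Appendix D.1. The lower bound rests on the following construction, proved in Appendix D.2.

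**Proposition 5.6 (Hiding a gap from $m$ moments).** For each $m\ge1$ there are $c_m>0$ and $C_m\ge1$ with the following property. Let $n\ge C_m$ and $0<\Delta\le c_m$. Then there are priors $\nu_+$ and $\nu_-$, supported on laws on $[-1,1]$ with means $\Delta$ and $0$ respectively, under which the laws of the first $m$ empirical moments satisfy
$$\mathsf M_+\le C_m\exp\big(C_mn\Delta^{1+1/m}\big)\,\mathsf M_-.$$

The domination holds at *every* value of the moments, however unlikely. This is why adding arms cannot help the algorithm.

Corollary 5.2(a) gives $\mathfrak R_m(\kappa)\ge\mathfrak R(\kappa)\gtrsim\kappa/n+\kappa/\sqrt{nL}$. This supplies the second term of the theorem. It also supplies the first term when $n<C_m$.

For $n\ge C_m$, take $\Delta=c(\kappa/n)^{m/(m+1)}$. If $c$ is small enough in terms of $m$, Lemma 5.5 applies with $K=C_me^{\kappa/2}$ and $\beta=0$. If $e^{\kappa/2}\ge2C_m$, its first claim gives the lower bound $(1/2-e^{-1})\Delta$. Otherwise $K\le2C_m^2$, and its second claim gives $\Delta/(64C_m^4)$. ∎

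## 6 Conclusion

For convex classes of reward laws, the difficulty of competing with a trust region is captured by a Rényi modulus whose order depends on the number of arms. For bounded rewards, the rate $\sqrt{\kappa/n}$ of TRUST is the limit of what empirical means can provide. With sufficiently many arms, each further moment improves the exponent, and no fixed number of moments reaches the optimum.

Our results assume equal sample counts and $\kappa\ge\log2$. We leave strongly unbalanced counts and smaller trust regions open.

## A Proof of Lemma 4.3

We use Ky Fan's minimax theorem (Fan, 1953) in the following form. Let $X$ be a compact convex Hausdorff set and $\mathcal W$ a convex set. If a real function $F(w;x)$ is convex in $w$, and concave and continuous in $x$, then $\inf_w\max_xF=\max_x\inf_wF$.

Write $\Omega=\Omega(\kappa)$ and $\alpha=1+L/\kappa\le2L/\kappa$. For bounded continuous $w\ge0$ and $(P,Q,R)\in\mathcal P^3$, define
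$$H_R(w)=\frac Ln\,\mathbb E_Rw+\operatorname{Ent}_R(w),$$
$$F(w;P,Q,R)=r(P)-r(Q)-\mathbb E_Pw+\mathbb E_Qw+\frac1\alpha H_R(w).$$
The hypotheses of the minimax theorem hold with $X=\mathcal P^3$ in the weak topology. We show that $\inf_wF\le2\Omega$ for every triple.

Suppose the infimum is not $-\infty$. By homogeneity in $w$, it equals $r(P)-r(Q)$, and
$$\mathbb E_Pw-\mathbb E_Qw\le H_R(w)/\alpha\quad\text{for all }w.$$
This inequality extends to bounded Borel $w\ge0$, by uniformly bounded approximation almost everywhere under $P+Q+R$.

Put $P'=(P+R)/2$ and $Q'=(Q+R)/2$. Both belong to $\mathcal P$. Concavity and nonnegativity give $H_R\le2H_{Q'}$, so
$$\mathbb E_{P'}w-\mathbb E_{Q'}w\le H_{Q'}(w)/\alpha.\tag{7}$$
Taking indicators of $Q'$-null sets shows that $P'\ll Q'$.

Let $f=dP'/dQ'$. For $M>0$, apply (7) to $w=e^{\alpha h}$ with $h=\min\{f,M\}-1$. With all expectations under $Q'$, this gives
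$$\mathbb E[hw]\ \le\ \mathbb E[(f-1)w]\ \le\ \frac L{\alpha n}\mathbb Ew+\mathbb E[hw]-\frac1\alpha\mathbb Ew\,\log\mathbb Ew .$$
Hence $\mathbb Ew\le e^{L/n}$. Letting $M\to\infty$ and using $f\le e^{f-1}$, we get $\mathbb E_{Q'}f^\alpha\le e^{L/n}$. This is condition (2) for $(P',Q')$. Therefore
$$r(P)-r(Q)=2\big(r(P')-r(Q')\big)\le2\Omega .$$

By the minimax theorem, some $w$ satisfies $F(w;\cdot)\le3\Omega$ on all of $\mathcal P^3$. Since $H_R\ge0$, the function $P\mapsto r(P)-\mathbb E_Pw$ varies by at most $3\Omega$ over $\mathcal P$. Taking $P=Q$ gives, for every $R\in\mathcal P$,
$$H_R(w)\le3\alpha\Omega\le\frac Ln\cdot\frac A{16},\qquad A=\frac{96n\Omega}\kappa .$$
Thus $\mathbb E_Rw\le A/16$ and $\operatorname{Ent}_R(w)\le LA/(16n)$.

Set $u=w+A/2$ and $b=\inf_P\big(r(P)-\mathbb E_Pu\big)$. Then $u\ge A/2$ and $\mathbb E_Pu\le A$, which gives (S1). The bound on the variation gives (S2). Finally, $\operatorname{Ent}_P(u)\le\operatorname{Ent}_P(w)\le\frac L{8n}\cdot\frac A2$ gives (S3). ∎

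## B Proof of Proposition 4.4

Let $u_i=\mathbb E_{P_i}u$ and $X_i=W_i/u_i^n$. The $X_i$ are independent and positive, with mean one.

### B.1 Validity of the certificate

Put $z_i=g\tau/(du_i^n)$ and $\theta_i=g\widehat\pi_i\in[0,1]$. Since $\theta_i\le W_i/\tau$, we have $\theta_iz_i\le gX_i/d$. By the AM–GM inequality,
$$z_i^{\theta_i}\le1-\theta_i+\theta_iz_i\le1+gX_i/d .$$
The product of the right-hand sides has expectation $(1+g/d)^d\le e^g$. With probability at least $1-e^{-s}$, it follows that $\sum_i\widehat\pi_i\log z_i\le1+s/g$. On this event,
$$\sum_i\widehat\pi_iu_i\ \ge\ \prod_iu_i^{\widehat\pi_i}\ \ge\ \Big(e^{-1-s/g}\,\frac{g\tau}d\Big)^{1/n}.$$
By (S2), $V^{\widehat\pi}\ge\widehat\ell$.

### B.2 Size of the certificate

**Two moment bounds.** Let $x=u(Y_{i1})/u_i$. Then $x\ge1/2$, $\mathbb Ex=1$ and $\mathbb E[x\log x]\le L/(8n)$. On $[1/2,\infty)$ we have
$$x^{-1}-2+x\le8(x\log x-x+1).$$
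Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy $2/x^3\le8/x$. Hence $\mathbb Ex^{-1}\le1+L/n$. By independence of the samples,
$$\mathbb EX_i^{-1}\le d,\qquad\mathbb E[X_i\log X_i]\le L/8.\tag{8}$$
Put $T=ed^{1/4}$. Since $t\log t\ge-1/e$,
$$\mathbb E\big[X_i\mathbf 1\{X_i>T\}\big]\le\frac{L/8+1/e}{L/4+1}\le\frac12 .$$
Therefore $\mathbb E\min\{X_i,T\}\ge1/2$.

**A threshold reached by the best $k$ arms.** We find a deterministic $\theta>0$ such that
$$\log\frac d{g\theta}\le32+\frac{9s}g+8\log\frac dk\tag{9}$$
and such that, with probability at least $1-e^{-s}$,
$$\sum_{i\le k}\min\{1,X_i/\theta\}\ge g.\tag{10}$$

*Case 1: $k\ge16T\max\{g,s\}$.* Take $\theta=k/(4g)\ge T$, which satisfies (9). The multiplicative Chernoff bound gives $\sum_{i\le k}\min\{X_i,T\}\ge k/4$, except with probability at most $e^{-k/(16T)}\le e^{-s}$. Dividing by $\theta$ gives (10).

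*Case 2: $k<16T\max\{g,s\}$.* Since $g\le\sqrt d$, we have $k<16e\,d^{3/4}e^{s/g}$. Hence
$$L/4\le\log(d/k)+\log(16e)+s/g .$$
Take $\theta=e^{-s/g}/(4d)$. Then $\log(d/(g\theta))\le2L+\log4+s/g$. This implies (9), because $8\log(16e)+\log4<32$.

By (8), $\mathbb P(X_i<\theta)\le d\theta$. The probability that at least $g$ of the first $2g-1$ arms have $X_i<\theta$ is thus at most $(4d\theta)^g=e^{-s}$. Otherwise, at least $g$ of them have $X_i\ge\theta$, and (10) holds.

**Completing the proof.** Let $\underline u=\min_{i\le k}u_i$. By (S1) and (S2), $r_k-b-B\le\underline u\le A$. On the event (10), the definition of $\tau$ gives $\tau\ge\theta\underline u^{\,n}$. By (9),
$$\widehat\ell-b\ \ge\ \underline u\,\exp\Big(-\frac{33+10s/g+8\log(d/k)}n\Big).$$
The claim follows from $e^{-t}\ge1-t$. ∎

## C Proof of Corollary 5.2

All four classes satisfy Assumption 3.1.

**Upper bounds.** Each class satisfies $\mathbb E|Y|^q\le1$, where $q=2$ in (a) and (b), and $q=\min\{p,2\}$ in (c) and (d). For $M_0\ge0$, put
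$$M=1+(n/L)^{1/q}+M_0,\qquad w(y)=(y+M)_+=y+M+(-y-M)_+ .$$
Then $\mathbb E_Pw\le2M$. For $x\ge-1$ we have $(1+x)\log(1+x)-x\le C_q|x|^q$. Taking $c=M$ in (1) therefore gives
$$\operatorname{Ent}_P(w)\le C_qM^{1-q}\le C_qML/n .$$
Let $A=\max\{4,16C_q\}M$ and $B=\sup_P\mathbb E_P(-Y-M)_+$. Then $u=w+A/2$, with $b=-M-A/2-B$, is an $(A,B)$-score. By (5),
$$\mathfrak R(\kappa)\lesssim B+(1+M_0)\frac\kappa n+\frac\kappa L\Big(\frac Ln\Big)^{1-1/q}.$$
We choose $M_0$ as follows.

- In (a) and (d), take $M_0=0$. Then $B=0$.
- In (b), take $M_0=\sqrt{\log(en/\kappa)}\ge1$. Then $B\le2M_0e^{-M_0^2}\le M_0\kappa/n$.
- In (c), take $M_0=(n/\kappa)^{1/p}$. Then $B\le M_0^{1-p}=(\kappa/n)^{1-1/p}$. If $p<2$, the last term of the display is also at most $(\kappa/n)^{1-1/p}$, since $\kappa\le L$.

**Lower bounds.** By Theorem 5.1(1), it suffices to exhibit feasible pairs. Write $\delta_y$ for the point mass at $y$, and let $t=1-e^{-\kappa/n}\simeq\kappa/n$. Any pair in the class with $Q\ge(1-t)P$ is feasible.

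- In (a) and (d), take $P=\delta_1$ and $Q=(1-t)\delta_1+t\delta_0$.
- In (b) and (c), take $P=\delta_0$ and $Q=(1-t)\delta_0+t\delta_{-a}$, with $a=\sqrt{\log(1+1/t)}$ and $a=t^{-1/p}$ respectively.

These pairs give the first term in each row. That term dominates when $n\le L$, so assume $n>L$.

Let $\alpha=1+L/\kappa\le2L/\kappa$, $\rho\le1/2$ and $0<\zeta\le1/\alpha$. Let $Q$ and $P$ put masses $\rho$ and $\rho(1+\zeta)$, respectively, at a point $a>0$, and their remaining mass at $0$. The function $h=dP/dQ-1$ satisfies $|h|\le\zeta$, $\mathbb E_Qh=0$ and $\mathbb E_Qh^2\le2\rho\zeta^2$. Therefore
$$\mathbb E_Q(1+h)^\alpha\le\mathbb E_Qe^{\alpha h}\le1+2\rho\alpha^2\zeta^2 .$$
The pair satisfies (2) if $2\rho\alpha^2\zeta^2\le L/n$, and its gap in mean is $a\rho\zeta$.

- In (a), (b) and (c), take $a=\rho=1/2$ and $\zeta=\sqrt{L/n}/\alpha$.
- In (d), take $\rho=L/(2n)$, $\zeta=1/\alpha$ and $a=(2\rho)^{-1/p}$.

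In each case both laws belong to the class, and the gap has the order of the second term. ∎

## D Algorithms based on $m$ moments

In this appendix, constants may depend on $m$.

### D.1 The upper bound in Theorem 5.3

Let
$$\lambda=\frac18\min\Big\{\Big(\frac\kappa n\Big)^{\frac1{m+1}},\sqrt{\frac Ln}\Big\},\qquad u(y)=\frac1\lambda\exp\Big(\sum_{l=1}^m\frac{(-1)^{l+1}(\lambda y)^l}l\Big).$$
The weight $W_i$ depends only on the first $m$ empirical moments of arm $i$.

Since $\lambda\le1/8$, the exponent differs from $\log(1+\lambda y)$ by at most $\frac47\lambda^{m+1}$ on $[-1,1]$. Consequently,
$$|u(y)-\lambda^{-1}-y|\le\lambda^m,\qquad|\lambda u(y)-1|\le2\lambda\le\tfrac14 .$$
This gives (S1) with $A=2/\lambda$. It also gives (S2) with $b=-\lambda^{-1}-\lambda^m$ and $B=2\lambda^m$.

For (S3), take $c=1/\lambda$ in (1) and use $x\log x-x+1\le(x-1)^2$:
$$\operatorname{Ent}_P(u)\le4\lambda\le\frac L{8n}\cdot\frac3{4\lambda}\le\frac L{8n}\,\mathbb E_Pu .$$
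By (5), $\mathfrak R_m(\kappa)\lesssim\lambda^m+\kappa/(n\lambda)$, which is the stated rate. ∎

### D.2 Proof of Proposition 5.6

**The priors.** Put $J=m+2$ and $\gamma=1/(32J^2)$. Let $x_0<\dots<x_{m+1}$ be equally spaced from $-\gamma$ to $\gamma$, with spacing $h$. We identify laws on these points with probability vectors $p\in\mathbb R^J$. For $|t|<\gamma$, let $\mathcal S_t$ be the $m$-dimensional polytope of such laws with mean $t$.

The prior $\nu_+$ is uniform on
$$\{p\in\mathcal S_\Delta:\ \min_ap_a\ge3/(4J)\}.$$
The uniform law has mean zero. Hence, for $\Delta\le c_m$, this set contains an $m$-dimensional ball of fixed radius, and the density of $\nu_+$ is bounded by a constant.

The prior $\nu_-$ is the equal mixture of two priors.

- The prior $\nu_1$ is uniform on $\mathcal S_0$.
- The prior $\nu_2$ draws $p$ uniformly from the whole simplex and returns $(1-\gamma)p+\gamma\delta_z$, where $z=-(1-\gamma)r(p)/\gamma\in[-1,1]$.

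Both produce laws with mean zero.

Let $N=(N_a)$ be a count vector with total $n$, and write $\widehat p=N/n$. Let $w_\pm(N)$ be the probability under $\nu_\pm$ that the sample contains exactly $N_a$ copies of each $x_a$. We construct a map $N\mapsto N'$ that preserves the first $m$ moments, is at most three-to-one, and satisfies
$$w_+(N)\le C\exp\big(Cn\Delta^{1+1/m}\big)\,w_-(N').\tag{11}$$
Under $\nu_+$, every sample is supported on the points $x_a$. Summing (11) over all $N$ with given moments therefore proves the proposition.

**Unbalanced samples.** Suppose $\min_a\widehat p_a<1/(2J)$, and set $N'=N$. Hoeffding's inequality gives
$$w_+(N)\le e^{-n/(8J^2)}=e^{-4\gamma n}.$$
When $p$ is uniform on the simplex, the count vector of $n$ draws from $p$ is uniform over its at most $(n+1)^J$ values. The component $\nu_2$ thus gives
$$w_-(N)\ge\tfrac12(1-\gamma)^n(n+1)^{-J}\ge\tfrac12e^{-2\gamma n}(n+1)^{-J}.$$
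The ratio $w_+(N)/w_-(N)$ is bounded uniformly in $n$, so (11) holds.

**Probabilities of balanced samples.** Define $I_t(\widehat p)=\min_{p\in\mathcal S_t}\mathrm{KL}(\widehat p\|p)$. We claim that, whenever $\min_a\widehat p_a\ge1/(4J)$,
$$w_+(N)\lesssim n^{-m-1/2}e^{-nI_\Delta(\widehat p)},\qquad w_-(N)\gtrsim n^{-m-1/2}e^{-nI_0(\widehat p)}.\tag{12}$$
By Stirling's formula, the multinomial probability of $N$ under $p$ is within constant factors of $n^{-(m+1)/2}e^{-n\mathrm{KL}(\widehat p\|p)}$.

The Hessian of $p\mapsto\mathrm{KL}(\widehat p\|p)$ is $\operatorname{diag}(\widehat p_a/p_a^2)$, whose diagonal entries are at least $1/(4J)$. If $p^*$ is the minimizer on $\mathcal S_\Delta$, then
$$\mathrm{KL}(\widehat p\|p)\ge I_\Delta(\widehat p)+\|p-p^*\|_2^2/(8J)\qquad\text{for }p\in\mathcal S_\Delta .$$
Integrating in $m$ dimensions gives the first bound in (12).

Next, let $q$ be the minimizer on $\mathcal S_0$. Comparison with the uniform law gives $\sum_a\widehat p_a\log(1/q_a)\le\log J$, so $q_a\ge J^{-4J}$ for every $a$. Thus $\mathcal S_0$ contains an $m$-dimensional ball of fixed radius around $q$, on which the Hessian is bounded. The derivative along $\mathcal S_0$ vanishes at $q$. It follows that $\mathrm{KL}(\widehat p\|p)\le I_0(\widehat p)+C/n$ on a ball of radius $c/\sqrt n$. Integrating $\nu_1$ over this ball gives the second bound in (12).

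The Lagrange conditions at $q$ say that $\widehat p_a/q_a$ is an affine function of $x_a$. Multiplying by $q_a$ and summing shows that its constant term is $1$. Hence there is a multiplier $\lambda$ with
$$\frac{\widehat p_a}{q_a}=1+\lambda x_a>0,\qquad I_0(\widehat p)=\sum_a\widehat p_a\log(1+\lambda x_a),\qquad r(\widehat p)=\lambda\sum_aq_ax_a^2 .\tag{13}$$
In particular, $|\lambda|<1/\gamma$, and $\lambda$ has the sign of $r(\widehat p)$.

**Rearranging a balanced sample.** Suppose now that $\min_a\widehat p_a\ge1/(2J)$. Let $v_a=(-1)^a\binom{m+1}a$. For every smooth function $f$ on $[-\gamma,\gamma]$, the finite-difference formula gives
$$\sum_av_af(x_a)=(-h)^{m+1}f^{(m+1)}(\xi)\quad\text{for some }\xi\in[-\gamma,\gamma].\tag{14}$$
Let $\varsigma=1$ if $r(\widehat p)\ge0$, and $\varsigma=-1$ otherwise. With $\theta=2^{-m-1}/(4J)$ and $n\ge1/\theta$, set
$$N'=N+\varsigma^{m+1}\lfloor\theta n\rfloor\,v,\qquad\widehat p\,'=N'/n .$$
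By (14), $v$ annihilates polynomials of degree at most $m$. So $N'$ has total $n$ and the same first $m$ moments as $N$. Also $\min_a\widehat p\,'_a\ge1/(4J)$. The full map $N\mapsto N'$ consists of the identity and at most two translations, so it is at most three-to-one.

Let $\lambda$ be the multiplier in (13) for $\widehat p\,'$. Since $r(\widehat p\,')=r(\widehat p)$, we have $\varsigma\lambda=|\lambda|$. Apply (14) to $f(x)=\log(1+\lambda x)$, and use $0<1+\lambda\xi<2$:
$$\varsigma^{m+1}\sum_av_af(x_a)=-m!\Big(\frac{h|\lambda|}{1+\lambda\xi}\Big)^{m+1}\le-m!\Big(\frac{h|\lambda|}2\Big)^{m+1}.$$
Since $\lfloor\theta n\rfloor/n\ge\theta/2$, it follows that
$$I_0(\widehat p\,')=\sum_a\widehat p\,'_af(x_a)\le\sum_a\widehat p_af(x_a)-c|\lambda|^{m+1}.$$
For every $p\in\mathcal S_\Delta$, the Donsker–Varadhan inequality gives
$$\sum_a\widehat p_af(x_a)\le\mathrm{KL}(\widehat p\|p)+\log(1+\lambda\Delta).$$
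Minimizing over $p$ and then maximizing over $|\lambda|$, we obtain
$$I_0(\widehat p\,')\ \le\ I_\Delta(\widehat p)+|\lambda|\Delta-c|\lambda|^{m+1}\ \le\ I_\Delta(\widehat p)+C\Delta^{1+1/m}.$$
Finally, apply the first bound in (12) to $N$ and the second to $N'$. The powers of $n$ cancel, and (11) follows. ∎
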